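\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\LD}{\backslash}
\newcommand{\Neg}{\mathord{\sim}}
\newcommand{\BB}{\blacksquare}
\newcommand{\BD}{\blacklozenge}
\newcommand{\nx}{\mathsf{n}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\un}{\mathsf{u}}
\let\phi\varphi

\begin{document}
\title{First Degree Entailment with Repetition\\ of a Fixed Information Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add to the epistemic logic of information updates of Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder an operator saying that a formula holds however often one and the same update is repeated. We give a finite, sound and weakly complete axiomatization of the resulting logic of all group update frames. We show that every finite axiomatization by schematic rules must contain a rule that fails to preserve validity in some model. More generally, if the number of repetitions ranges over a non-empty set $N$ of positive integers, then finitely many schematic rules preserving validity in models suffice exactly when $N\subseteq\{1,n,n+1\}$ for some $n$. The logic of unrestricted repetition is \textsc{ExpTime}-complete. It is \textsc{PSpace}-complete if both common knowledge and updates by the empty proposition are left out.
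\end{abstract}

\section{Introduction}

Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder \cite{SPT} enrich the epistemic version of First Degree Entailment (FDE) of Fagin et al.\ \cite{FHV} with group attitudes and abstract updates. An update is triggered by a set of situations, and a formula $\gamma\LD\phi$ quantifies over all triggers that support $\gamma$. Since $\gamma$ describes the incoming information without determining it, there are two things that iterating such an update may mean. A new trigger may be chosen at each step, as in the iteration operator proposed in the conclusion of \cite{SPT}. Or a trigger may be chosen once and then applied again and again. What is the logic of the second kind of iteration?

In this paper we answer this question. The logic has a finite axiomatization, and we determine its complexity (Section \ref{sec:rep}). Two of its rules are justified by passing to a different model, and some rule of this kind is unavoidable: no finite system of schematic rules that preserve validity in each model, as Necessitation and the usual induction rules do, is complete. The obstruction is present for ``at most four repetitions'' and absent for ``at most three'', and we find exactly the sets of repetition counts for which it arises (Section \ref{sec:rules}). Some remaining problems are listed in Section \ref{sec:concl}.

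\textit{Related work.} The closest result is Sedl\'ar's axiomatization of iterative division in the Distributive Full Non-associative Lambek Calculus \cite{Sedlar}; see \cite{Kuznetsov} for the associative case. There the input may change at each step, and the rules of \cite{Sedlar} preserve validity in models. Repetition of a public announcement leads to undecidability \cite{MM}. Fixpoints with a parameter occur in the decidable logic of Benedikt et al.\ \cite{BBV}, so decidability alone is not unexpected; our contribution is the axiomatizability results and the exact complexity. The completeness proof and the algorithm build on the methods of Kozen and Parikh \cite{KP} and Pratt \cite{Pratt}. The negative result uses the finite-variable method of \cite{MSS}. Its closest relative is Kikot's dichotomy \cite{Kikot}, which generalizes an example of Hughes \cite{Hughes} and ties non-finite axiomatizability to inner cycles in a frame condition $\forall x_0\exists x_1\ldots x_n\bigwedge x_iR_\lambda x_j$. The device of copying a diagram and redirecting one edge between the copies also appears there. Our conditions are not of that form, as they have an antecedent and may involve paths of unbounded length.

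\section{FDE with repeated updates}\label{sec:rep}

This section defines the repetition operators (Subsection \ref{sec:def}), explains their reading (\ref{sec:inf}) and states the positive results (\ref{sec:res}). All proofs are in the appendix.

\subsection{Language and frames}\label{sec:def}

Let $Ag$ be a finite non-empty set of agents and $N$ a non-empty subset of $\mathbb{N}_+=\{1,2,\ldots\}$. The language $\mathcal{L}_N$ is built from countably many variables using
\begin{itemize}
\item the constant $\top$, De Morgan negation $\Neg$, and the binary connectives $\land,\lor,\supset$;
\item unary operators $K_G$ and $K^*_G$ for non-empty $G\subseteq Ag$;
\item binary connectives $\LD$ (update) and $\LD^N$ (repeated update).
\end{itemize}
Our main case is $N=\mathbb{N}_+$, where we write $\mathcal{L}_+$. Put $\bot:=\Neg\top$, $\neg\phi:=\phi\supset\bot$ and $K_a:=K_{\{a\}}$, and let $\equiv$ be material equivalence. We abbreviate
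\[
\Box_\gamma\phi:=\gamma\LD\phi,\qquad \BB_\gamma\phi:=\gamma\LD^N\phi,\qquad
\Diamond_\gamma\phi:=\neg\Box_\gamma\neg\phi,\qquad \BD_\gamma\phi:=\neg\BB_\gamma\neg\phi,
\]
and write $\Box^l_\gamma$ and $\Diamond^l_\gamma$ for $l$-fold nestings.

As in \cite{SPT}, a \emph{group update frame} $\langle S,\{R_a\}_{a\in Ag},R,\star\rangle$ consists of a non-empty set $S$, reflexive relations $R_a$ on $S$, a relation $R\subseteq S\times\mathcal{P}(S)\times S$ and an involution $\star$ of $S$. Let $R_G=\bigcup_{a\in G}R_a$ and, for a \emph{trigger} $Y\subseteq S$, let $R_Y=\{(x,z)\mid RxYz\}$. A \emph{model} adds a valuation. The connectives $\top,\land,\lor,\supset$ are classical at each situation, $Y\vDash\gamma$ means that all members of $Y$ satisfy $\gamma$, and
\begin{align*}
x\vDash\Neg\phi &\text{ iff } x^\star\not\vDash\phi,\\
x\vDash K_G\phi &\text{ iff } z\vDash\phi \text{ whenever } xR_Gz,\\
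x\vDash K^*_G\phi &\text{ iff } z\vDash\phi \text{ whenever } x(R_G)^lz \text{ for some } l\geq0,\\
x\vDash \Box_\gamma\phi &\text{ iff } z\vDash\phi \text{ whenever } Y\vDash\gamma \text{ and } xR_Yz,\\
x\vDash \BB_\gamma\phi &\text{ iff } z\vDash\phi \text{ whenever } Y\vDash\gamma \text{ and } x(R_Y)^lz \text{ for some } l\in N.
\end{align*}
Only the last clause is new. Note that $\neg$ is Boolean negation. A formula is \emph{valid in a model} if it holds at all its situations, and \emph{valid} if it is valid in all models. The valid formulas of a language form its \emph{theory} of all group update frames.

A \emph{calculus} is a set of schematic rules. Each rule has finitely many premises (none in the case of an axiom), and all its substitution instances may be used in proofs. A rule is \emph{model-sound} if its conclusion is valid in every model in which its premises are valid.

\subsection{Informal interpretation}\label{sec:inf}

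Think of $x$ as a possibly inconsistent database and of $Y$ as a report, of which we know only that it supports $\gamma$. A faulty channel may deliver the report several times. In $\mathcal{L}_+$, the formula $\BB_\gamma\phi$ says that the database will support $\phi$ whichever report is sent and however many copies arrive. This is weaker than saying that $\phi$ survives every stream of such reports.

Accordingly, $\BB_\gamma$ is the box of a union of transitive closures, which need not be transitive. The unfolding law $\BB_\gamma\phi\supset\Box_\gamma\BB_\gamma\phi$, whose counterparts appear in \cite{SPT,Sedlar}, fails. Suppose that the only transitions are $xR_Yy$ and $yR_Zz$, where $x,y,z$ are distinct and $Y\neq Z$, and that $p$ fails only at $z$. Then $x$ satisfies $\BB_\top p$ but not $\Box_\top\BB_\top p$.

The difficulty is that a formula evaluated in the middle of a repetition cannot refer to the report being repeated. We get around it using the formula
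\[
J_\gamma(\phi,\alpha,\psi)\ :=\ (\Box_\gamma\phi\land\BB_\gamma\alpha)\supset\BB_\gamma\psi .
\]
For satisfiable $\gamma$, its \emph{validity} says that each individual repetition that starts in $\phi$ and stays in $\alpha$ ends in $\psi$. The reason is that any one repetition can be isolated by putting a new situation in front of it.

\subsection{Completeness and complexity}\label{sec:res}

The base calculus $B_N$ consists of the following model-sound axioms and rules:
\begin{itemize}
\item[] (B0) finitely many axioms for classical logic in $\top,\bot,\land,\lor,\supset$, and Modus Ponens;
\item[] (B1) $\phi\equiv\Neg\Neg\phi$; from $\phi\supset\psi$ infer $\Neg\psi\supset\Neg\phi$;
\item[] (B2) for $O\in\{K_G,K_G^*,\Box_\gamma,\BB_\gamma\}$: $O(\phi\supset\psi)\supset(O\phi\supset O\psi)$; from $\phi$ infer $O\phi$;
\item[] (B3) $K_a\phi\supset\phi$; $K_G\phi\equiv\bigwedge_{a\in G}K_a\phi$; $K^*_G\phi\supset(\phi\land K_GK_G^*\phi)$; from $\phi\supset K_G\phi$ infer $\phi\supset K_G^*\phi$;
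\item[] (B4) from $\gamma\supset\delta$ infer $\Box_\delta\phi\supset\Box_\gamma\phi$ and $\BB_\delta\phi\supset\BB_\gamma\phi$.
\end{itemize}
The finite calculus $RepFDE$, in the language $\mathcal{L}_+$, adds three axioms and two rules:
\begin{itemize}
\item[] (P1) $\BB_\gamma\phi\supset\Box_\gamma\phi$
\item[] (P2) $\Box_\gamma\bot\supset\BB_\gamma\bot$
\item[] (P3) $\BB_\bot\phi\supset\Box_\bot\BB_\bot\phi$
\item[] (Cases) $\dfrac{J_\gamma(\phi,\alpha,\psi)\qquad J_\gamma(\theta,\alpha,\psi)}{J_\gamma(\phi\lor\theta,\alpha,\psi)}$
\item[] (Ind) $\dfrac{\phi\supset\big(\psi\land\Box_\gamma(\phi\lor\theta)\land\BB_\gamma\beta\big)\qquad J_\gamma(\theta,\alpha\land\beta,\psi)}{J_\gamma(\phi,\alpha,\psi)}$
\end{itemize}
Unfolding survives in (P3) because only the empty trigger supports $\bot$. In (Ind), $\phi$ is an invariant that may be left for $\theta$, and $\beta$ is a constraint that remains in force afterwards.

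\begin{theorem}\label{thm:compl}
The theorems of $RepFDE$ are exactly the valid formulas of $\mathcal{L}_+$. Every other formula fails in a finite model, and validity is \textsc{ExpTime}-complete.
\end{theorem}

\noindent Common knowledge and the empty trigger each provide an ordinary transitive closure. Without them, repetition costs no more than basic modal logic.

\begin{theorem}\label{thm:pspace}
For $\mathcal{L}_+$-formulas without the operators $K_G^*$, validity in the class of group update frames with $R_\emptyset=\emptyset$ is \textsc{PSpace}-complete.
\end{theorem}

\noindent If the trigger could change at each step, $\BB_\top$ would be the transitive closure modality of $\Box_\top$, and the same problem would be \textsc{ExpTime}-hard \cite{FL,HM}.

\section{Model-sound rules}\label{sec:rules}

One would expect that (Cases) and (Ind) can be traded for an ordinary induction rule and a few axioms. They cannot. Say that a calculus has \emph{bounded width} if there is a $k$ such that each of its rules contains at most $k$ variables.

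\begin{theorem}\label{thm:dich}
For each non-empty $N\subseteq\mathbb{N}_+$, the following are equivalent:
\begin{itemize}
\item[(a)] the $\mathcal{L}_N$-theory of all group update frames is axiomatized by a finite calculus of model-sound rules;
\item[(b)] it is axiomatized by a calculus of model-sound rules that has bounded width;
\item[(c)] $N\subseteq\{1,n,n+1\}$ for some $n\geq2$.
\end{itemize}
\end{theorem}

\noindent When (c) holds, it is enough to add to $B_N$ the axioms
\begin{itemize}
\item[] (F1) $\BB_\gamma\phi\supset\Box_\gamma\phi$, provided that $1\in N$
\item[] (F2) $\BB_\bot\phi\supset\bigwedge_{l\in N}\Box_\bot^l\phi$
\item[] (F3) $(\BD_\gamma\phi\land\BB_\gamma\alpha)\supset\bigvee_{l\in N}D_l$
\end{itemize}
Here $D_l:=\Diamond_\gamma^l\phi$, with one exception: if both $n$ and $n+1$ are in $N$, then
\[
D_{n+1}:=\Diamond_\gamma\big(\BD_\gamma\phi\land\Diamond_\gamma^{n-1}(\alpha\land\Diamond_\gamma\phi)\big).
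\]

Condition (c) fails exactly when a repetition of length in $N$ can contain one of length in $N\setminus\{1\}$ that touches neither of its ends. The proof that (b) then fails applies model-soundness only to finite models in which each $R_Y$ is a partial function, empty unless $Y$ is a singleton. So the obstruction is already present in deterministic ternary frames for the Lambek Calculus.

Theorems \ref{thm:compl} and \ref{thm:dich} are compatible because formulas of $\mathcal{L}_+$ do not notice that a situation has been put in front of a repetition. The universal modality $\mathsf{A}$, where $\mathsf{A}\phi$ holds iff $\phi$ is valid in the model, does notice.

\begin{theorem}\label{thm:univ}
If a non-empty $N\subseteq\mathbb{N}_+$ violates (c), then no calculus of bounded width, model-sound or not, axiomatizes the theory of all group update frames in $\mathcal{L}_N$ extended with $\mathsf{A}$.
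\end{theorem}

\section{Conclusion}\label{sec:concl}

We have axiomatized the logic of repeating a fixed update, determined its complexity, and classified the sets of repetition counts for which finitely many model-sound rules are enough.

We do not know which other sets $N$ violating (c) admit a finite calculus when model-soundness is not required; $\{1,2,3,4\}$ is the first case to consider. Another question concerns fusion, of which $\LD$ is the residual. Fusion looks backwards along updates, so our soundness argument does not extend to it. Finally, our proofs use Boolean negation, and the weaker negations suggested in \cite{SPT} would need a separate treatment.

\appendix
\section{Proofs}

\subsection{Runs}

A \emph{run} on a set $W$ is a tuple $(X;w_0,\ldots,w_l)$ with \emph{trigger} $X\subseteq W$, points $w_i\in W$ and \emph{length} $l\geq1$. Its \emph{segments} are the runs $(X;w_i,\ldots,w_j)$ with $i<j$. A \emph{run model} is like a model, except that $R$ is replaced by a set of runs. This set must be closed under segments, and its runs with empty trigger must be exactly the paths of some relation $E$ on $W$. We let $w\vDash\Box_\gamma\phi$ (respectively $w\vDash\BB_\gamma\phi$) iff $\phi$ holds at the end of each run from $w$ whose trigger supports $\gamma$ and whose length is $1$ (respectively is in $N$).

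Disjoint unions of run models preserve truth. Every model is a run model, with the $R_Y$-paths as the runs with trigger $Y$. Conversely, each run can be given triggers of its own.

\begin{lemma}\label{lem:runs}
For each run model on $W$ there are a model on some $S$ and a surjection $\pi:S\to W$ such that $x\vDash\phi$ iff $\pi(x)\vDash\phi$, for all $x$ and $\phi$. If $E=\emptyset$, then $R_\emptyset=\emptyset$. If $W$ and the set of runs with non-empty trigger are finite, so is $S$.
\end{lemma}
\begin{proof}
Let $I$ consist of $0$ and the pairs $(\rho,j)$, where $\rho$ is a run with non-empty trigger and $1\leq j\leq\mathrm{length}(\rho)$. Put $S=W\times I\times\{0,1\}$, let $\pi$ be the first projection, and pull the valuation back along $\pi$. Let $R_a$, $\star$ and $R_\emptyset$ act as $R_a$, $\star$ and $E$ on the first coordinate, keeping the others fixed.

For a run $\rho=(X;w_0,\ldots,w_l)$ with $X\neq\emptyset$ and for $b\in\{0,1\}$, put
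\[
Y(\rho,b)=X\times\{(\rho,1)\}\times\{b\},\qquad x_j=(w_j,(\rho,j),1-b)\quad(1\leq j\leq l).
\]
The sets $Y(\rho,b)$ are non-empty and pairwise distinct. Let $R_{Y(\rho,b)}$ consist of the pairs $((w_0,c,b),x_1)$ for $c\in I$ and $(x_j,x_{j+1})$ for $1\leq j<l$. All remaining $R_Y$ are empty.

Because of the last coordinate, $R_{Y(\rho,b)}$ is a partial function and each of its paths projects onto a segment of $\rho$. Conversely, each run from $\pi(x)$ with trigger $X$ is the projection of an $R_Y$-path from $x$ with $\pi[Y]=X$. The claim follows by induction on $\phi$.
\end{proof}

\subsection{Types}

In this subsection $N$ is $\mathbb{N}_+$ or finite. Put $\un(\chi):=\Box_\bot(\chi\land\BB_\bot\chi)$ in the first case and $\un(\chi):=\bigwedge_{l\in N}\Box_\bot^l\chi$ in the second. Given $\phi_0$, let $\Phi$ be the least subformula-closed set that contains $\phi_0$ and contains $\un(\chi)$ whenever it contains some $\BB_\delta\chi$. It is finite, and for $N=\mathbb{N}_+$ its cardinality is linear in the length of $\phi_0$.

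A \emph{type} is a pair $t=\langle\Sigma_0,\Sigma_1\rangle$ of subsets of $\Phi$ such that, for $i=0,1$ and formulas in $\Phi$,
\begin{itemize}
\item[] (T1) $\Sigma_i$ respects the truth tables of $\top,\land,\lor,\supset$, and $\Neg\chi\in\Sigma_i$ iff $\chi\notin\Sigma_{1-i}$;
\item[] (T2) if $K_G\chi$ or $K_G^*\chi$ is in $\Sigma_i$, so is $\chi$;
\item[] (T3) if $\BB_\delta\chi$ is in $\Sigma_i$, so is $\un(\chi)$.
\end{itemize}
Put $t^\star=\langle\Sigma_1,\Sigma_0\rangle$. Membership and inclusion in $t$ always refer to $\Sigma_0$. Let $tR_au$ iff, for all $G\ni a$, $K_G\chi\in t$ implies $\chi\in u$, and $K_G^*\chi\in t$ implies $K_G^*\chi\in u$. This relation is reflexive by (T2). For a set $X$ of types, let
\begin{align*}
\nx_X(t)&=\{\chi\mid \Box_\delta\chi\in t\text{ for some $\delta$ that belongs to all members of }X\},\\
\mm_X(t)&=\{\chi\mid \BB_\delta\chi\in t\text{ for some $\delta$ that belongs to all members of }X\}.
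\end{align*}
Let $tEu$ iff $\nx_\emptyset(t)\subseteq u$. A sequence $t_0,\ldots,t_l$ with $l\geq0$ is \emph{$X$-coherent} if $\nx_X(t_i)\subseteq t_{i+1}$ for $i<l$, and $\mm_X(t_i)\subseteq t_j$ whenever $j-i\in N$.

A non-empty $\star$-closed set $W$ of types carries a run model $M_W$, in which a variable holds at the types containing it. Its runs are the $E$-paths in $W$, with empty trigger, and the $X$-coherent sequences of positive length in $W$, with trigger $X$, for $\emptyset\neq X\subseteq W$.

A \emph{demand} of $t$ is a formula $K_G\psi$, $K_G^*\psi$, $\Box_\gamma\psi$ or $\BB_\gamma\psi$ that is in $\Phi$ but not in $t$. A \emph{witness} for it leads from $t$ to a type not containing $\psi$. It is, respectively, an $R_G$-step, an $R_G$-path, a run of length $1$ or a run of length in $N$; in the last two cases $\gamma$ must belong to all members of the trigger. Call $W$ \emph{saturated} if all demands of its members have witnesses in $M_W$.

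\begin{lemma}\label{lem:truth}
If $W$ is saturated and some member of $W$ omits $\phi_0$, then $\phi_0$ fails in a finite model.
\end{lemma}
\begin{proof}
Choose one witness for each demand of each type. Among the runs with non-empty trigger, keep only the segments of the chosen witnesses. We show by induction on $\phi\in\Phi$ that $t\vDash\phi$ iff $\phi\in t$; Lemma \ref{lem:runs} then applies.

The propositional cases follow from (T1), and demands are falsified by their witnesses. If $K_G\chi$ or $K_G^*\chi$ is in $t$, it is true by the definition of $R_a$ and (T2). Suppose that $\Box_\delta\chi$ or $\BB_\delta\chi$ is in $t$, and take a run from $t$, of the relevant length, whose trigger supports $\delta$. If the trigger is non-empty, the last type contains $\chi$ by coherence. If it is empty, this follows from the definition of $E$ and, for $\BB_\delta\chi$, from (T3). (For $N=\mathbb{N}_+$, both $\chi$ and $\BB_\bot\chi$ are passed along each $E$-step.)
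\end{proof}

Now fix a sound calculus that extends $B_N$, proves $\BB_\bot\chi\supset\un(\chi)$ and, if $1\in N$, proves $\BB_\gamma\chi\supset\Box_\gamma\chi$. By (B1), $\Neg$ induces an order-reversing involution of the Boolean algebra of formulas modulo provable equivalence. Such a map commutes with complementation, so $\neg\Neg$ induces an involutive Boolean automorphism. For subsets $\Sigma,\Sigma_0,\Sigma_1$ of $\Phi$ and $t=\langle\Sigma_0,\Sigma_1\rangle$, put
\[
\chi_\Sigma:=\bigwedge\Sigma\land\bigwedge\{\neg\chi\mid\chi\in\Phi\setminus\Sigma\},\qquad
\widehat t:=\chi_{\Sigma_0}\land\neg\Neg\chi_{\Sigma_1}.
\]
The formulas $\widehat t$ are provably exclusive and exhaustive, and the automorphism exchanges $\widehat t$ and $\widehat{t^\star}$. Hence the set $W_c$ of pairs $t$ with $\widehat t$ consistent is $\star$-closed. Its members are types, with (T3) following from (B4) and our assumption. If $\phi_0$ is unprovable, some member omits it. So completeness follows from Lemma \ref{lem:truth} once $W_c$ is shown to be saturated.

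For $Z\subseteq W_c$ put $\widehat Z:=\bigvee_{u\in Z}\widehat u$. For $\Gamma\subseteq\Phi$ we have
\begin{equation}\label{eq:atoms}
\vdash\bigwedge\Gamma\equiv\bigvee\{\widehat u\mid u\in W_c,\ \Gamma\subseteq u\}.
\end{equation}
Let $\gamma\in\Phi$ and $X=X_\gamma:=\{u\in W_c\mid\gamma\in u\}$. If $\delta\in\Phi$ belongs to all members of $X$, then $\vdash\gamma\supset\delta$ by (\ref{eq:atoms}). Thus (B4) gives, also when $X$ is empty,
\begin{equation}\label{eq:boxes}
\vdash\widehat t\supset\Big(\Box_\gamma\bigwedge\nx_X(t)\land\BB_\gamma\bigwedge\mm_X(t)\Big).
\end{equation}

\begin{lemma}\label{lem:easy}
Let $t\in W_c$ and $\gamma\in\Phi$.
\begin{itemize}
\item[(i)] If $\widehat t\land\Diamond_\gamma\chi$ is consistent, where $\chi$ is any formula, then there is $u\in W_c$ such that $\widehat u\land\chi$ is consistent and $t,u$ is $X_\gamma$-coherent.
\item[(ii)] All demands of $t$ of the forms $K_G\psi$, $K_G^*\psi$ and $\Box_\gamma\psi$ have witnesses in $M_{W_c}$.
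\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\Gamma$ be $\nx_{X_\gamma}(t)$, together with $\mm_{X_\gamma}(t)$ if $1\in N$. By (\ref{eq:boxes}), $\vdash\widehat t\supset\Box_\gamma\bigwedge\Gamma$. So $\chi\land\bigwedge\Gamma$ is consistent, and (\ref{eq:atoms}) provides $u$.

(ii) For $\Box_\gamma\psi$, apply (i) to $\neg\psi$; then $(X_\gamma;t,u)$ is a run, whether or not $X_\gamma$ is empty. By (B3) and (\ref{eq:atoms}), $\vdash\widehat s\supset K_a\bigvee\{\widehat u\mid u\in W_c,\ sR_au\}$ for all $s\in W_c$. This settles $K_G\psi$. It also gives $\vdash\widehat Z\supset K_G\widehat Z$ for the set $Z$ of types $R_G$-reachable from $t$ in $W_c$. Hence $\vdash\widehat t\supset K_G^*\widehat Z$, which settles $K_G^*\psi$.
\end{proof}

\subsection{Unrestricted repetition}

\noindent\textbf{Theorem \ref{thm:compl}.} \textit{The theorems of $RepFDE$ are exactly the valid formulas of $\mathcal{L}_+$. Every other formula fails in a finite model, and validity is \textsc{ExpTime}-complete.}

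\begin{proof}
\emph{Soundness.} Only (Cases) and (Ind) need an argument. By Lemma \ref{lem:runs}, validity may be tested in run models. We distinguish two cases.

Suppose first that $\gamma$ is satisfiable. A \emph{$\gamma$-sequence} is a single point, or the sequence of points of a run whose trigger supports $\gamma$. We claim:
\begin{itemize}
\item[($\dagger$)] $J_\gamma(\phi,\alpha,\psi)$ is valid iff, in every run model, each $\gamma$-sequence $w_1,\ldots,w_l$ with $w_1\vDash\phi$ and $w_i\vDash\alpha$ for all $i$ has $w_l\vDash\psi$.
\end{itemize}
From right to left, drop the first point of a run. From left to right, take such a sequence. If it comes from a run with a non-empty trigger supporting $\gamma$, let $X$ be that trigger. Otherwise form the disjoint union with a model containing a point $u\vDash\gamma$, and let $X=\{u\}$. Add a new point $r$, fixed by $\star$ and $R_a$-related only to itself, and add all segments of $(X;r,w_1,\ldots,w_l)$. Any new run from an old point has the same points as an old run with empty trigger, and the empty trigger supports everything. So truth at old points is unchanged. Now $r\vDash\Box_\gamma\phi\land\BB_\gamma\alpha$, whence $r\vDash\BB_\gamma\psi$ and $w_l\vDash\psi$.

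By ($\dagger$), (Cases) preserves validity. For (Ind), assume that the premises are valid and take a sequence as in ($\dagger$). If all $w_i$ satisfy $\phi$, then $w_l\vDash\psi$ by the first premise. Otherwise let $w_i$ be the first point that does not. By the first premise, applied at $w_{i-1}$ and at $w_1$, we have $w_i\vDash\theta$, and $w_i,\ldots,w_l$ all satisfy $\beta$. The second premise and ($\dagger$) give $w_l\vDash\psi$.

Suppose now that $\gamma$ is unsatisfiable. Then $\Box_\gamma$ and $\BB_\gamma$ are the boxes of $E$ and of its transitive closure. Let $E^*(w)$ be the set of points $E$-reachable from $w$, including $w$. We have:
\begin{itemize}
\item[($\ddagger$)] $J_\gamma(\phi,\alpha,\psi)$ is valid iff, in every run model, $w\vDash\phi$ and $E^*(w)\vDash\alpha$ imply $E^*(w)\vDash\psi$.
\end{itemize}
From right to left this is immediate. For the converse, add a new point whose only $E$-successor is $w$. Again (Cases) follows. For (Ind), let $w\vDash\phi$ and $E^*(w)\vDash\alpha$, and take an $E$-path from $w$. If it stays in $\phi$, it ends in $\psi$. Otherwise its first point $w'$ outside $\phi$ satisfies $\theta$, and $E^*(w')\vDash\alpha\land\beta$ since $w\vDash\BB_\gamma\beta$. So the path ends in $\psi$ by the second premise and ($\ddagger$).

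\emph{Completeness and finite models.} By (P1) and (P3), the preceding subsection applies to $RepFDE$. It remains to show that if $t\in W_c$ and there is no witness for $\BB_\gamma\psi\in\Phi$ from $t$, then $\vdash\widehat t\supset\BB_\gamma\psi$. Put $X=X_\gamma$, and omit the subscripts $\gamma$ and $X$. By (P1) and (P2),
\begin{equation}\label{eq:base}
\vdash J(\phi,\alpha,\psi)\quad\text{whenever $\phi\land\alpha$ is inconsistent.}
\end{equation}

If $X=\emptyset$, let $Z$ be the set of types reachable from $t$ in $W_c$ by one or more $E$-steps. All of them contain $\psi$. By (\ref{eq:atoms}) and (\ref{eq:boxes}), $\vdash\widehat t\supset\Box\widehat Z$ and $\vdash\widehat Z\supset(\psi\land\Box\widehat Z)$. Now (Ind), with $\theta=\bot$ and $\alpha=\beta=\top$, and (\ref{eq:base}) give $\vdash J(\widehat Z,\top,\psi)$. Hence $\vdash\widehat t\supset\BB\psi$.

Let $X\neq\emptyset$. For $\Gamma\subseteq\Phi$, let $Z_\Gamma$ be the set of $u\in W_c$ with the following property: every coherent sequence in $W_c$ that starts with $u$, and all of whose members include $\Gamma$, ends in a type containing $\psi$. If $u\in Z_\Gamma$ and $\Gamma\subseteq u$, then
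\begin{equation}\label{eq:step}
\vdash\widehat u\supset\Big(\psi\land\Box\widehat Z_{\Gamma\cup\mm(u)}\land\BB\bigwedge\mm(u)\Big).
\end{equation}
Indeed, the one-element sequence shows that $\psi\in u$. Suppose that $u'\in W_c$ and $\nx(u)\subseteq u'$. Prefixing $u$ to a coherent sequence from $u'$ whose members include $\Gamma\cup\mm(u)$ gives a coherent sequence whose members include $\Gamma$. So $u'\in Z_{\Gamma\cup\mm(u)}$, and (\ref{eq:step}) follows from (\ref{eq:atoms}) and (\ref{eq:boxes}).

\begin{lemma}\label{lem:memory}
$RepFDE$ proves $J(\widehat Z_\Gamma,\bigwedge\Gamma,\psi)$ for every $\Gamma\subseteq\Phi$.
\end{lemma}

\noindent This lemma finishes the argument. As there is no witness from $t$, every $u\in W_c$ that includes $\nx(t)$ is in $Z_{\mm(t)}$. Therefore $\vdash\widehat t\supset(\Box\widehat Z_{\mm(t)}\land\BB\bigwedge\mm(t))$, and the lemma yields $\vdash\widehat t\supset\BB\psi$.

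\medskip
\noindent\textit{Proof of Lemma \ref{lem:memory}.} We use induction on $|\Phi\setminus\Gamma|$. Put
\[
\alpha=\bigwedge\Gamma,\qquad C=\{u\in Z_\Gamma\mid\mm(u)\subseteq\Gamma\subseteq u\},\qquad D=Z_\Gamma\setminus C.
\]
We first show that $\vdash J(\widehat u,\alpha,\psi)$ for $u\in D$. If $\Gamma\not\subseteq u$, this is (\ref{eq:base}). Otherwise $\Gamma\cup\mm(u)$ properly extends $\Gamma$, and we apply (Ind) with $\phi=\widehat u$, $\theta=\widehat Z_{\Gamma\cup\mm(u)}$ and $\beta=\bigwedge\mm(u)$. Its premises follow from (\ref{eq:step}) and the induction hypothesis.

Hence $\vdash J(\widehat D,\alpha,\psi)$ by (Cases), or by (\ref{eq:base}) if $D$ is empty. By (\ref{eq:step}), $\vdash\widehat C\supset(\psi\land\Box(\widehat C\lor\widehat D))$. So (Ind) with $\beta=\top$ gives $\vdash J(\widehat C,\alpha,\psi)$. One more use of (Cases) proves Lemma \ref{lem:memory}.

\medskip
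\emph{Complexity.} Start with the set $W$ of all types. As long as some $t\in W$ has a demand without a witness in $M_W$, delete $t$ and $t^\star$. Witnesses in $M_{W_c}$ are witnesses in $M_W$ for all $W\supseteq W_c$, so no member of $W_c$ is deleted. The final set is saturated. By Lemma \ref{lem:truth} and soundness, $\phi_0$ is valid iff it belongs to all surviving types.

There are exponentially many types, so it suffices to test each demand in exponential time. This is clear for witnesses along $R_G$ and $E$. Enlarging $X$ can only shrink $\nx_X$ and $\mm_X$, so the only non-empty trigger to try is $X=\{u\in W\mid\gamma\in u\}$. The $X$-coherent sequences from $t$ correspond to the paths from $(t,\emptyset)$ in the graph on $W\times\mathcal{P}(\Phi)$ with edges
\begin{equation}\label{eq:graph}
(u,\Gamma)\longrightarrow(u',\Gamma\cup\mm_X(u))\quad\text{whenever }\Gamma\cup\mm_X(u)\cup\nx_X(u)\subseteq u'.
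\end{equation}
This graph has exponential size, which gives the upper bound. For the lower bound, $\Box_\bot$ and $\BB_\bot$ are the boxes of an arbitrary relation and of its transitive closure. The logic of such a pair is \textsc{ExpTime}-hard \cite{FL,HM}.
\end{proof}

\noindent\textbf{Theorem \ref{thm:pspace}.} \textit{For $\mathcal{L}_+$-formulas without the operators $K_G^*$, validity in the class of group update frames with $R_\emptyset=\emptyset$ is \textsc{PSpace}-complete.}

\begin{proof}
On these frames $\Box_\top$ is the box of an arbitrary relation, and the modal logic $\mathbf{K}$ is \textsc{PSpace}-hard \cite{Ladner}. For the upper bound, Lemma \ref{lem:runs} allows us to use run models with $E=\emptyset$.

Let $\Phi_d$ be the set of subformulas of $\phi_0$ of modal depth at most $d$. Both arguments of an update connective count as lying in its scope, and $\Neg$ does not count as modal. A \emph{$d$-type} is a pair of subsets of $\Phi_d$ satisfying (T1) and (T2). A point $w$ \emph{realizes} it if its components are the sets of $\Phi_d$-formulas true at $w$ and at $w^\star$. Let $W_d$ be the set of $d$-types realized in some run model with $E=\emptyset$. Every $0$-type is realized in a two-point model.

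We claim that a $(d+1)$-type $t$ is in $W_{d+1}$ iff each demand of $t$ and of $t^\star$ in $\Phi_{d+1}$ has a witness whose entries after the first are in $W_d$ and whose trigger, if it is a run, is a non-empty subset of $W_d$. The definitions of $R_a$ and of coherence apply unchanged to these sequences.

For necessity, take the $d$-types of the points and trigger of an actual counterexample to each demand. For sufficiency, take a disjoint union containing a point $w_u$ that realizes $u$, for each $u\in W_d$. Add two new points $r,r^\star$ with $R_a$-loops. Copy the witnesses and their segments into this model, using $r$ for $t$, $r^\star$ for $t^\star$ and $w_u$ for $u$. By induction on $\phi\in\Phi_d$, the truth of $\phi$ at old points is unchanged: old counterexamples persist, and coherence prevents new runs from falsifying a true update formula. A second induction, on $\phi\in\Phi_{d+1}$, shows as in Lemma \ref{lem:truth} that $r$ realizes $t$. Here (T2) takes care of the loops. This proves the claim.

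Given a procedure for membership in $W_d$, the condition in the claim can be checked with polynomial additional space. By enumerating $d$-types we test the demands $K_G\psi$. In the same way we find out whether $X=\{u\in W_d\mid\gamma\in u\}$ is non-empty and which formulas belong to all its members. This determines $\nx_X$ and $\mm_X$. The vertices of the graph (\ref{eq:graph}) have polynomial size, so Savitch's algorithm \cite{Savitch} tests reachability in polynomial space. The depth of the recursion is at most the modal depth $d$ of $\phi_0$. Finally, $\phi_0$ is valid in the class iff it belongs to all members of $W_d$.
\end{proof}

\subsection{The classification}

\noindent\textbf{Theorem \ref{thm:dich}.} \textit{For non-empty $N\subseteq\mathbb{N}_+$, the $\mathcal{L}_N$-theory of all group update frames has (a) a finite model-sound axiomatization iff it has (b) a model-sound axiomatization of bounded width iff (c) $N\subseteq\{1,n,n+1\}$ for some $n\geq2$.}

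\begin{proof}
Clearly (a) implies (b).

\emph{(c) implies (a).} Axioms (F1)--(F3) are valid. For the exceptional disjunct, suppose that $n,n+1\in N$, that $x_0\vDash\BB_\gamma\alpha$, and that $x_0,\ldots,x_{n+1}$ is an $R_Y$-path with $Y\vDash\gamma$ and $x_{n+1}\vDash\phi$. Then $x_1\vDash\BD_\gamma\phi$ and $x_n\vDash\alpha$.

By Lemmas \ref{lem:truth} and \ref{lem:easy}, it remains to find a witness for a demand $\BB_\gamma\psi$ of $t\in W_c$. Put $X=X_\gamma$. There is $u\in W_c$ such that $\psi\notin u$ and $\widehat t\land\BD_\gamma\widehat u$ is consistent. Take (F3) with $\phi=\widehat u$ and $\alpha=\bigwedge\mm_X(t)$. By (\ref{eq:boxes}), $\widehat t\land D_l$ is consistent for some $l\in N$. Applying Lemma \ref{lem:easy}(i) $l$ times gives a sequence $t=t_0,\ldots,t_l=u$ in $W_c$ whose consecutive pairs are $X$-coherent. In the exceptional case, $\widehat{t_1}\land\BD_\gamma\widehat u$ and $\widehat{t_n}\land\alpha$ are also consistent.

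If $X=\emptyset$, this is an $E$-path and we are done. Otherwise we need $\mm_X(t_i)\subseteq t_j$ whenever $j-i\in N\setminus\{1\}$. By (c), the only candidates for $(i,j)$ are $(0,l)$ and, in the exceptional case, $(1,n+1)$ and $(0,n)$. The first two follow from (\ref{eq:boxes}) and the consistency of $\widehat{t_i}\land\BD_\gamma\widehat u$. The third follows from the consistency of $\widehat{t_n}\land\alpha$.

\emph{(b) implies (c).} Suppose that (c) fails. Then $m=\min(N\setminus\{1\})$ exists, and there is $n\in N$ with $n\geq m+2$. Fix $k$. We construct a structure that refutes a valid formula but respects all model-sound rules with at most $k$ variables.

A \emph{diagram} is a finite set $W$ with two binary relations $Q$ and $T$. Given a valuation, read $\Neg$ as Boolean negation and $K_G\phi$, $K_G^*\phi$ as $\phi$. Let $\Box_\gamma\phi$ hold at $w$ iff $\gamma$ holds nowhere or $\phi$ holds at all $Q$-successors of $w$. Interpret $\BB_\gamma\phi$ in the same way using $T$.

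A $Q$-path $w_0,\ldots,w_l$ is \emph{good} if $w_iTw_j$ whenever $j-i\in N$. A diagram is \emph{realizable} if each $Q$-edge is a good path and each pair in $T$ is joined by a good path of length in $N$. In that case its satisfaction relation is that of a run model. Namely, let $R_a$ and $\star$ be the identity, let $E=\emptyset$, and take as runs all good paths with all singleton triggers.

We now define a diagram $\mathcal{D}$, depending on a number $h\geq2$. Take $h$ \emph{strands} $w^i_0,\ldots,w^i_n$, for $1\leq i\leq h$. They share their points of index $0$ and of indices $m+2,\ldots,n$, and are otherwise disjoint. Write $o$ and $z$ for the common first and last points. The \emph{chords} are the pairs
\begin{itemize}
\item $(w^i_s,w^i_t)$ with $t-s\in N\setminus\{1\}$ and $(s,t)\notin\{(0,n),(1,m+1)\}$;
\item $(w^i_1,w^j_{m+1})$ with $i\neq j$.
\end{itemize}
For each chord, from index $s$ to index $t$, add a \emph{detour}: a path of length $t-s$ between its ends, with new interior points. Let $Q$ consist of the edges of the strands and detours. Every point has a \emph{level} in $\{0,\ldots,n\}$, such that $w^i_s$ has level $s$ and each $Q$-edge raises the level by one. Let $T$ consist of
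\begin{itemize}
\item the pair $(o,z)$;
\item the pairs of ends of those subpaths of detours whose length is in $N$ (this includes all chords);
\item all $Q$-edges, if $1\in N$.
\end{itemize}

\begin{lemma}\label{lem:bad}
Some valid formula fails at $o$ under some valuation on $\mathcal{D}$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:bad}.} We first show that there is no good path from $o$ to $z$. Suppose that such a path uses a detour, from level $s$ to level $t$. It then traverses the whole detour, and $t-s\geq m$ and $(s,t)\neq(0,n)$. If $s>0$, consider its points of levels $s-1$ and $s-1+m$. If $t<n$, consider those of levels $t+1-m$ and $t+1$. These two points must be $T$-related. One is interior to the detour, and the other has a level outside $[s,t]$. This is impossible, since interior points are $T$-related only to points of their own detour. So the path uses no detour and is a strand. But $(w^i_1,w^i_{m+1})\notin T$, so no strand is good.

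Take a variable $q_w$ for each point $w$, and put
\begin{align*}
e_w&:=q_w\land\bigwedge_{u\neq w}\neg q_u,\\
\Delta&:=\bigwedge_w\Big(e_w\supset\big(\Box_\top\bigvee_{wQu}e_u\land\BB_\top\bigvee_{wTu}e_u\big)\Big),\\
\xi&:=\Big(e_o\land\bigwedge_{l=0}^n\Box_\top^l\Delta\Big)\supset\BB_\top\neg e_z .
\end{align*}
If each $q_w$ is true exactly at $w$, then $\xi$ fails at $o$, because $oTz$.

To see that $\xi$ is valid, let $x_0$ satisfy its antecedent in a model, and let $x_0,\ldots,x_l$ be an $R_Y$-path with $l\in N$. All $x_i$ with $i\leq n$ satisfy $\Delta$. So each $x_i$ with $i\leq n+1$ satisfies $e_{u_i}$ for a unique $u_i$, and these $u_i$ form a $Q$-path from $o$. There is no level $n+1$, so $l\leq n$. Every subpath of $x_0,\ldots,x_l$ uses the same trigger $Y$, so $\Delta$ gives $u_iTu_j$ whenever $j-i\in N$. Thus $u_0,\ldots,u_l$ is good, $u_l\neq z$, and $x_l\vDash\neg e_z$. This proves Lemma \ref{lem:bad}.

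\medskip
The part of $\mathcal{D}$ that is $Q$-reachable from $w^i_{m+1}$ is closed under $T$. Up to isomorphism, it depends neither on $i$ nor on $h$. Choose $h$ greater than the number of valuations of $k$ variables on this part.

\begin{lemma}\label{lem:repair}
For each valuation of $k$ variables on $\mathcal{D}$, there is a model in which a formula in these variables is valid iff it holds everywhere in $\mathcal{D}$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:repair}.} By the choice of $h$, there are $i\neq j$ such that the parts reachable from $w^i_{m+1}$ and $w^j_{m+1}$ are isomorphic together with their valuations. By induction, corresponding points satisfy the same formulas in the $k$ variables; note that the condition ``$\gamma$ holds nowhere'' does not depend on the point.

Add $(w^i_1,w^i_{m+1})$ to $T$. Since $(w^i_1,w^j_{m+1})$ is already in $T$, another induction shows that no formula in the $k$ variables changes its truth set. Strand $i$ is now good, so both $(o,z)$ and the new pair are joined by good paths of length in $N$. Every other pair in $T$ is joined by such a path inside a detour or, if $1\in N$, by a $Q$-edge. All $Q$-edges are good. Hence the new diagram is realizable, and Lemma \ref{lem:runs} gives the required model. This proves Lemma \ref{lem:repair}.

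\medskip
Fix the valuation of Lemma \ref{lem:bad}, and consider a substitution instance of a model-sound rule with at most $k$ variables. Assign to each variable of the rule the truth set of the formula substituted for it. By Lemma \ref{lem:repair}, if the premises of the instance hold everywhere in $\mathcal{D}$, so does its conclusion. Thus all formulas provable by such rules hold everywhere in $\mathcal{D}$, and the valid formula $\xi$ is not among them. As $k$ was arbitrary, (b) fails.
\end{proof}

\noindent\textbf{Theorem \ref{thm:univ}.} \textit{If a non-empty $N\subseteq\mathbb{N}_+$ violates (c), then no calculus of bounded width, model-sound or not, axiomatizes the theory of all group update frames in $\mathcal{L}_N$ extended with $\mathsf{A}$.}

\begin{proof}
Interpret $\mathsf{A}$ as truth everywhere in run models and diagrams as well. Lemma \ref{lem:runs} still holds, because $\pi$ is surjective. So does Lemma \ref{lem:repair}, because the truth of $\mathsf{A}\phi$ depends only on the truth set of $\phi$ and not on the point. Hence there is no model-sound axiomatization of bounded width.

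Suppose that some calculus of bounded width axiomatizes the theory. Delete each rule that has no instance with all premises valid; such a rule is never used in a proof. Take a remaining rule, with conclusion $\chi$, and let $\eta$ be the conjunction of its premises. Choose a substitution $\sigma$ such that $\sigma\eta$ is valid. Following the standard construction of unifiers in $\mathbf{S5}$ (see \cite{Dzik}), put
\[
\tau(p):=(\mathsf{A}\eta\land p)\lor(\neg\mathsf{A}\eta\land\sigma(p)).
\]
In a model where $\eta$ is valid, $\tau(p)$ has the truth set of $p$. In any other model it has the truth set of $\sigma(p)$. So $\tau\eta$ is valid. The $\tau$-instances of the premises are therefore provable, and $\tau\chi$ is provable and hence valid. It follows that $\chi$ is valid in every model in which $\eta$ is. Thus all remaining rules are model-sound, a contradiction.
\end{proof}

\end{document}
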